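# Nonconvex stochastic optimization with discontinuous decision-dependent responses: from coupled sampling to dimension-free rates

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider nonconvex stochastic optimization in which the data are the choices of agents who best respond to the decision. Their choice sets and costs are unknown and may be discrete or nonconvex, so responses can jump. The existing fast rates for coupled sampling require Lipschitz responses and grow with the dimension $d$. We remove both limitations for such agents. For a known smooth loss and bounded responses whose *mean* has bounded divergence, we find an $\epsilon$-stationary point with
$$\tilde{\mathcal O}\big(\min\{d^{3/2}\epsilon^{-4},\ d^{1/2}\epsilon^{-5},\ \epsilon^{-6}\}\big)\quad\text{and}\quad\tilde{\mathcal O}\big(\min\{d^{3/2}\epsilon^{-3.5},\ d^{1/2}\epsilon^{-4},\ \epsilon^{-5}\}\big)$$
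simulator queries under first- and second-order smoothness of the expected loss, respectively. We also determine the minimax cost of estimating a gradient. It is $\tilde\Theta(\min\{\sqrt d,\epsilon^{-1}\}\,\epsilon^{-3})$ in the first case and $\tilde\Theta(\min\{\sqrt d,\epsilon^{-1}\}\,\epsilon^{-2.5})$ in the second. The lower bound holds even if every sampled agent discloses its entire response function, while our estimator queries each agent only logarithmically often on average.

**Keywords** Stochastic optimization, decision-dependent distributions, coupled sampling, discrete choice, minimax complexity

## 1 Introduction

This paper concerns the problem
$$\min_{x\in\mathbb R^d}\quad F(x):=\mathbb E_{\xi\sim\mathcal D(x)}[f(x,\xi)],\tag{1.1}$$
where $\mathcal D(x)$ is the law of the choice made by a random agent $\zeta$:
$$T(x,\zeta)\in\operatorname*{arg\,max}_{\xi\in\Xi(\zeta)}\ \{\langle x,\xi\rangle-c(\xi,\zeta)\}.\tag{1.2}$$
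The loss $f$ is known. The choice set $\Xi(\zeta)\subset\mathbb R^d$, the cost $c$ and the law of $\zeta$ are unknown. A *query* returns $T(x,\zeta)$ at a chosen $x$, either for a new independent agent or for one drawn earlier. Model (1.2) includes random-utility demand, route choice under tolls, strategic responses to a linear score, and integer programs with a controllable linear objective.

With independent loss samples, Hikima and Takeda [11] obtained sample complexity $\mathcal O(d^2\epsilon^{-6})$ for (1.1). Liu et al. [15] and Lian, Shi and Wang [14] obtained $\mathcal O(d^2\epsilon^{-4.5})$ under a Lipschitz Hessian. The factor $d^2$ also appears in [7], where the known part of the gradient is exploited. Lian, Shi and Wang then showed that evaluating one latent sample at two decisions gives $\mathcal O(d^2\epsilon^{-4})$ and $\mathcal O(d^2\epsilon^{-3.5})$, provided that $T(\cdot,\zeta)$ is Lipschitz. They list the relaxation of their coupling assumptions as future work. The question matters for their own pricing application, since a Lipschitz map into a set of integer demands must be constant.

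The first obstacle is discontinuity. At radius $\mu$, a coupled finite difference sees a jump with probability of order $\mu$, so its variance grows like $1/\mu$. Accordingly, Ha, Shashaani and Pasupathy [10] obtain $\tilde{\mathcal O}(\epsilon^{-5})$ for non-Lipschitz sample paths, compared with $\tilde{\mathcal O}(\epsilon^{-4})$ for Lipschitz ones.

The second obstacle is the dimension. For coupled function values, $\Theta(d\epsilon^{-4})$ is optimal in high dimension even with Lipschitz paths [12, 24]. Weaker dependence on $d$ is known under conditions on the Hessian spectrum [25], which we do not impose. For maps of the form (1.2), a classical idea is to perturb $x$ in a direction determined by the loss rather than at random [9, 16, 17, 19, 23]. When the response jumps, however, shrinking this perturbation trades bias for variance [1]. Perturbed optimizers [5] give exact formulas for smoothed derivatives, but these involve the expected response. The boundary-sampling method of [13] needs explicit equations for the discontinuities.

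We overcome both obstacles using the convexity of the optimal value in (1.2) as a function of $x$. Table 1 compares the resulting bounds.

| Reference | Access | Responses | First-order | Second-order |
|---|---|---|---|---|
| [14, 15] | independent losses | arbitrary | $d^2\epsilon^{-6}$ | $d^2\epsilon^{-4.5}$ |
| [14] | latent simulator | Lipschitz | $d^2\epsilon^{-4}$ | $d^2\epsilon^{-3.5}$ |
| [12, 24] | coupled losses | Lipschitz | $d\epsilon^{-4}$ (tight) | – |
| [10] | coupled losses | may jump | $\epsilon^{-5}$ ($d$ fixed) | – |
| Theorem 3.2 | latent simulator | (1.2), may jump | $\min\{\sqrt d\,\epsilon^{-5},\epsilon^{-6}\}$ | $\min\{\sqrt d\,\epsilon^{-4},\epsilon^{-5}\}$ |
| Theorem 4.1 | latent simulator | (1.2), may jump | $d^{3/2}\epsilon^{-4}$ | $d^{3/2}\epsilon^{-3.5}$ |

Table 1: Queries needed for an $\epsilon$-stationary point, up to logarithms. The rows use different assumptions, whose constants are held fixed.

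### 1.1 Contributions

Our results rest on the fact that, for best responses, the divergence of the mean response controls the oscillation of individual responses (Lemma 2.1).

- *Dimension-free rates.* We locate an agent's decision boundaries by bisection on a random line, and differentiate there. At smoothing radius $\mu$, the estimator has variance $\tilde{\mathcal O}(1/\mu)$ with no factor $d$. This gives complexities independent of $d$.
- *Lipschitz exponents without Lipschitz responses.* By storing agents and tracking those close to switching, we recover the exponents $4$ and $3.5$ of [14] for discontinuous responses, with $d^{3/2}$ in place of $d^2$.
- *Lower bounds.* Our estimator is minimax optimal up to logarithms, for gradient estimation and for well-conditioned strongly convex problems. Independent sampling is polynomially worse. If only losses are observed, or if responses need not be best responses, $\Omega(d)$ queries are necessary.

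For general nonconvex $F$, our upper and lower bounds for finding stationary points do not match.

## 2 Preliminaries

Norms are Euclidean for vectors and spectral for matrices. The letters $g,g'$ denote independent $\mathcal N(0,I_d)$ vectors. Except in Section 4, $C$ and $c$ are positive absolute constants. We fix $\Delta>0$ with $F(x_1)-\inf F\le\Delta$, and we omit $\zeta$ when it is held fixed. The algorithms know the constants below.

**Assumption 2.1** (Best responses). *The map $T$ is measurable, $\|T\|\le B$, and for each $\zeta$ there is a convex function $V(\cdot,\zeta):\mathbb R^d\to\mathbb R$ with $T(x,\zeta)\in\partial V(x,\zeta)$ for all $x$.*

In (1.2), $V$ is the optimal value, and ties may be broken by any measurable rule. The function $V$ is necessarily $B$-Lipschitz.

**Assumption 2.2** (Aggregate sensitivity). *The mean response $\bar T(x):=\mathbb E_{\xi\sim\mathcal D(x)}[\xi]$ is Lipschitz, and $\operatorname{div}\bar T\le\kappa$ almost everywhere, where $\kappa>0$.*

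In pricing, $\kappa$ bounds the sum of the own-price effects on expected demand. The assumption involves only the marginal laws $\mathcal D(x)$. The usual condition $W_1(\mathcal D(x),\mathcal D(y))\le\varepsilon\|x-y\|$ of [18] implies it with $\kappa=d\varepsilon$, and $\kappa$ can be much smaller.

**Assumption 2.3** (Loss). *The function $f$ is continuously differentiable. On $\{\|\xi\|\le B\}$, the map $\nabla_\xi f(x,\cdot)$ is bounded by $L_\xi$ and is $H_\xi$-Lipschitz, where $H_\xi>0$. For $\xi\sim\mathcal D(x)$, the variance of $\nabla_xf(x,\xi)$ is at most $\sigma_x^2$.*

Put $G:=L_\xi+2H_\xi B$ and $\Psi_x(y):=\mathbb E_{\xi\sim\mathcal D(y)}[f(x,\xi)]$.

**Assumption 2.4** (First-order smoothness). *$F$ and all the functions $\Psi_x$ have $L$-Lipschitz gradients.*

**Assumption 2.5** (Second-order smoothness). *$F$ and all the functions $\Psi_x$ have $H$-Lipschitz Hessians.*

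The conditions on $\Psi_x$ are not made in [14]. For losses $f_0(x)+\phi(\xi)$ with smooth $f_0$, they follow from those on $F$, up to constants.

We treat two cases together. In the *first-order case*, Assumptions 2.1–2.4 hold and $\delta:=\epsilon/L$. In the *second-order case*, Assumptions 2.1–2.5 hold and $\delta:=\sqrt{\epsilon/H}$. In both cases we write
$$d_\epsilon:=\min\{d,\ (G\kappa/\epsilon)^2\}.$$

**Example 2.1** (Multiproduct pricing). Consider the logit model of [14], simulated through its random utilities. Each of $b$ buyers maximizes $\gamma_i(\theta_i-x_i)+\zeta_i$ over $d$ products and an outside option. Suppose that the $\gamma_i$ are known and lie in a fixed interval $[\gamma_-,\gamma_+]\subset(0,\infty)$. Then $-\operatorname{diag}(\gamma)$ times the demand vector satisfies Assumption 2.1 with $B=b\gamma_+$. With Gumbel shocks its law is an exponential family with natural parameter $x$, so $\operatorname{div}\bar T=\operatorname{tr}\operatorname{Cov}(\xi)\le B^2$.

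Suppose also that unit costs are bounded and that prices enter the revenue through a smooth bounded truncation. The loss at any outcome involves at most $b$ products, so it and its $x$-derivatives are bounded independently of $d$. It extends smoothly in $\xi$ by disjoint bumps of radius $\gamma_-/2$. Derivatives of $\Psi_x$ are joint cumulants of bounded variables. Thus all five assumptions hold with constants independent of $d$.

### 2.1 From aggregate to individual sensitivity

For a fixed agent, define
$$D_y(z):=V(y+z)-V(y)-\langle T(y),z\rangle,$$
$$\omega(y,r):=\max\{\|\xi-T(y)\|:\ \xi\in\partial V(y+z),\ \|z\|\le r\}.$$
The function $D_y$ is convex and nonnegative, with $D_y(0)=0$. Convexity gives
$$D_y(z)\le\langle T(y+z)-T(y),z\rangle,\qquad D_y(z+w)\ge\langle\xi-T(y),w\rangle_+\quad\text{for }\xi\in\partial V(y+z).\tag{2.1}$$
Apply the second inequality at a pair $(z,\xi)$ attaining $\omega(y,r)$. This gives a unit vector $e$ such that
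$$D_y(w)\ge\omega(y,r)\,(\langle e,w\rangle-r)_+\qquad\text{for all }w.\tag{2.2}$$

**Lemma 2.1.** *Under Assumptions 2.1 and 2.2, for all $y$ and $s>0$,*

1. $\mathbb E D_y(sg)\le\mathbb E\langle T(y+sg)-T(y),sg\rangle\le\kappa s^2$;
2. $\mathbb E\,\omega(y,s)\le13\kappa s$;
3. $\mathbb E\|T(y+sg)-T(y)\|\le6\kappa s$.

*Proof.* By Gaussian integration by parts, the middle term in part 1 equals $s^2\,\mathbb E\operatorname{div}\bar T(y+sg)$. Together with (2.1), this proves part 1.

Since $\mathbb E(\langle e,g\rangle-1)_+>1/13$, inequality (2.2) gives $\omega(y,s)\le13\,\mathbb E_gD_y(sg)/s$. This proves part 2.

By (2.1), $\mathbb E_{g'}D_y(sg+sg')\ge s\|T(y+sg)-T(y)\|/\sqrt{2\pi}$. The left side has mean at most $2\kappa s^2$, which proves part 3. □

By part 2, each $\Psi_x$ is Lipschitz, and $T(x+h)\to T(x)$ in mean as $h\to0$. Write
$$F(x+h)-F(x)=\mathbb E[f(x+h,T(x+h))-f(x,T(x+h))]+\Psi_x(x+h)-\Psi_x(x).$$
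Since $\nabla_xf$ is uniformly continuous on compact sets, Assumption 2.4 yields
$$\nabla F(x)=\mathbb E\,\nabla_xf(x,T(x,\zeta))+\nabla\Psi_x(x).\tag{2.3}$$
The first term costs one query to sample. The rest of the paper deals with the second.

### 2.2 Gaussian smoothing

Let $Y=x+sg$, where $s\ge\mu$ may be random but is independent of $g$. For a Lipschitz function $\psi$ and any constant $a$, integration by parts and Cauchy–Schwarz in each direction give
$$\|\mathbb E\nabla\psi(Y)\|\le\mu^{-1}\big(\mathbb E(\psi(Y)-a)^2\big)^{1/2}.\tag{2.4}$$
The usual bound on the smoothing bias requires a radius of order $\delta/\sqrt d$. Here $d$ can be replaced by $d_\epsilon$.

**Lemma 2.2.** *Let $c_0=10^{-5}$ and $0<s\le\sqrt2\,c_0\delta/\sqrt{d_\epsilon}$. In both cases,*
$$\|\mathbb E\nabla\Psi_x(x+sg)-\nabla\Psi_x(x)\|\le\epsilon/50.$$

*Proof.* If $d_\epsilon=d$, use the standard bound $Ls\sqrt d$ in the first case and $Hs^2d/2$ in the second.

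Otherwise put $E(y):=\mathbb E\Psi_x(y+sg)-\Psi_x(y)$. Lemma 2.1(3) gives $\sup|E|\le6G\kappa s\le9c_0\delta\epsilon$. The function $E$ has a $2L$-Lipschitz gradient in the first case and a $2H$-Lipschitz Hessian in the second. A central difference with step $h=\delta/100$ therefore approximates any directional derivative of $E$ within $Lh$ or $Hh^2/3$, respectively. This error is at most $\epsilon/100$. The central difference itself is at most $\sup|E|/h\le\epsilon/100$. □

### 2.3 Momentum and implicit gradient transport

Our outer loop is normalized momentum with implicit gradient transport [2], as analyzed in [8] and used in [14]. We record a version that tolerates bias.

> **Algorithm 2.1** Normalized momentum with implicit gradient transport
>
> 1. Let $m_1$ be the average of $\lceil1/\beta\rceil$ calls of the estimator $\widehat g(x_1)$.
> 2. For $t=1,\dots,K$, with the convention $0/0=0$, set
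> $$x_{t+1}=x_t-\eta\frac{m_t}{\|m_t\|},\qquad w_t=x_t+\frac{x_{t+1}-x_t}{\beta},\qquad m_{t+1}=(1-\beta)m_t+\beta\,\widehat g(w_t).$$
> 3. Return $\hat x$, drawn uniformly from $x_1,\dots,x_K$.

**Lemma 2.3.** *Suppose that, given the past, each call $\widehat g(w)$ has mean within $\epsilon/25$ of $\nabla F(w)$ and variance at most $S^2$, where $S\ge\epsilon$. Set*
$$\beta=\Big(\frac{\epsilon}{25S}\Big)^2,\qquad\eta=\min\Big\{\frac{\beta\delta}{50},\frac{\epsilon}{2L}\Big\},\qquad K=\Big\lceil\frac{2\Delta}{\eta\epsilon}\Big\rceil.$$
*In both cases $\mathbb E\|\nabla F(\hat x)\|\le\epsilon$, and the number of calls is $\mathcal O\big(\frac{S^2}{\epsilon^2}(1+\frac{\Delta}{\delta\epsilon})+\frac{L\Delta}{\epsilon^2}\big)$.*

*Proof.* The error $\varepsilon_t:=m_t-\nabla F(x_t)$ satisfies
$$\varepsilon_{t+1}=(1-\beta)\varepsilon_t+\beta\big(\widehat g(w_t)-\nabla F(w_t)\big)+\rho_t,$$
where $\rho_t=(1-\beta)\nabla F(x_t)+\beta\nabla F(w_t)-\nabla F(x_{t+1})$. We have $x_{t+1}=(1-\beta)x_t+\beta w_t$ and $\|w_t-x_t\|\le\delta/50$. Expanding at $x_{t+1}$ bounds $\|\rho_t\|$ by $2L\beta\delta/50$ in the first case and by $H\beta(\delta/50)^2/2$ in the second. Hence $\|\rho_t\|\le\beta\epsilon/25$.

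By induction, $\varepsilon_t$ is the sum of a term of norm at most $2\epsilon/25$ and a weighted sum of martingale differences with second moment at most $\beta S^2$. Thus $\mathbb E\|\varepsilon_t\|\le3\epsilon/25$. Smoothness gives
$$F(x_{t+1})\le F(x_t)-\eta\|\nabla F(x_t)\|+2\eta\|\varepsilon_t\|+L\eta^2/2.$$
Summing over $t$, we obtain $\mathbb E\|\nabla F(\hat x)\|\le\Delta/(\eta K)+6\epsilon/25+L\eta/2\le\epsilon$. □

## 3 Dimension-free methods with boundary sampling

We first build a gradient estimator at a very small scale $r$. Its bias is negligible, but it is of size $1/r$ near a jump. We then sample the evaluation point so that the importance weight cancels this size.

Sections 3.1–3.3 use only Assumptions 2.1–2.3. Fix $x$, a radius $0<\mu\le B/\kappa$, and an integer $k\ge1$ with $n:=2^k\ge B/(\kappa\mu)$. Set
$$\nu:=\frac{\mu}{2n},\qquad r:=\frac{\nu}{16},\qquad\lambda:=\frac rG,\qquad t_j:=\frac{j-1/2}{n}\quad(1\le j\le n).$$
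Let $Y:=x+\mu(g+t_jg')$, with $j$ uniform on $\{1,\dots,n\}$. Its law is a mixture of laws $\mathcal N(x,s^2I)$ with $\mu\le s\le\sqrt2\mu$. In Sections 3.1 and 3.2 the agent is fixed.

### 3.1 A local estimator

Write $\phi:=f(x,\cdot)=\phi^+-\phi^-$, where $\phi^-(\xi):=H_\xi\|\xi\|^2$. On $\{\|\xi\|\le B\}$, both $\phi^\pm$ are $H_\xi$-strongly convex, and their gradients are $3H_\xi$-Lipschitz and bounded by $G$. This ball contains the domain of the convex conjugate $V^*$.

In the spirit of the loss-perturbed problems of [17, 19, 23], define
$$\ell^\pm(y):=\min_\xi\Big\{\phi^\pm(\xi)+\frac{V(y)+V^*(\xi)-\langle y,\xi\rangle}{\lambda}\Big\},\qquad\ell:=\ell^+-\ell^-.$$
Let $b^\pm(y)$ be the unique minimizers. We approximate them using queries alone, by a conditional-gradient iteration (cf. [4]):
$$b_0^\pm=T(y),\qquad b^\pm_{j+1}=\frac{j}{j+2}\,b^\pm_j+\frac{2}{j+2}\,T\big(y-\lambda\nabla\phi^\pm(b^\pm_j)\big),\qquad h_j(y):=\frac{b_j^--b_j^+}{\lambda}.$$

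**Lemma 3.1.** *The function $\ell$ is continuously differentiable, with $\|\nabla\ell\|\le2B/\lambda$. With $\omega=\omega(y,r)$ and $j\ge1$,*
$$|\ell(y)-\phi(T(y))|\le G\omega,\qquad\|h_j(y)\|\le\frac{2G\omega}{r},\qquad\|h_j(y)-\nabla\ell(y)\|\le\frac{14G\omega}{r\sqrt j}.$$

*Proof.* We have $\lambda\ell=(V^*+\lambda\phi^-)^*-(V^*+\lambda\phi^+)^*$. The conjugate of a closed strongly convex function is continuously differentiable, and its gradient is the maximizer. Hence $\nabla\ell=(b^--b^+)/\lambda$.

The optimality condition for $b^\pm$ is equivalent to
$$b^\pm\in\partial V\big(y-\lambda\nabla\phi^\pm(b^\pm)\big).\tag{3.1}$$
Since $\lambda G=r$, the points $b^\pm$, all queried responses, and all $b_j^\pm$ lie within $\omega$ of $T(y)$. This proves the second bound. The Fenchel–Young inequality gives $\phi^\pm(b^\pm)\le\ell^\pm(y)\le\phi^\pm(T(y))$. Thus $\ell^\pm(y)-\phi^\pm(T(y))\in[-G\omega,0]$, which proves the first bound.

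For the third, fix a sign and write $\varphi$, $b$, $b_j$ for the corresponding objects. Put $\gamma_j=2/(j+2)$ and
$$a_j=T(y-\lambda\nabla\varphi(b_j)),\quad p_j=\nabla\varphi(b_j)-\nabla\varphi(b),\quad E_j=\varphi(b_j)-\varphi(b)-\langle\nabla\varphi(b),b_j-b\rangle.$$
Monotonicity of $\partial V$ and (3.1) give $\langle p_j,a_j-b\rangle\le0$. Convexity gives $\langle p_j,b-b_j\rangle\le-E_j$. Therefore
$$E_{j+1}\le E_j+\gamma_j\langle p_j,a_j-b_j\rangle+6H_\xi\omega^2\gamma_j^2\le(1-\gamma_j)E_j+6H_\xi\omega^2\gamma_j^2.$$
By induction, $E_j\le24H_\xi\omega^2/(j+2)$ for $j\ge1$. Strong convexity now gives $\|b_j-b\|\le7\omega/\sqrt j$. □

We avoid running $n$ iterations by the multilevel randomization of [3, 6]. Draw $I\ge1$ with $\mathbb P(I=i)=2^{-i}$, and put
$$\widehat h(y):=h_1(y)+\mathbf 1\{I\le k\}\,2^I\big(h_{2^I}(y)-h_{2^{I-1}}(y)\big).$$
This takes at most $2k+3$ queries in expectation. The mean telescopes, and by Lemma 3.1 each level contributes at most $C(G\omega/r)^2$ to the second moment. Thus
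$$\mathbb E\,\widehat h(y)=h_n(y),\qquad\mathbb E\|\widehat h(y)\|^2\le CkG^2\,\omega(y,r)^2/r^2.\tag{3.2}$$

### 3.2 Sampling the decision boundary

Define
$$q(y,u):=\kappa+\frac{\langle T(y+\nu u)-T(y-\nu u),u\rangle}{2\nu}.$$
Monotonicity gives $q\ge\kappa$. Sums of $q$ along a line telescope, so we can sample in proportion to $q$ by bisection. We then correct for this sampling by averaging over alternative lines, as in the balance heuristic of [21].

> **Algorithm 3.1** One boundary sample
>
> 1. Draw independent $g,u_0\sim\mathcal N(0,I_d)$. For $0\le j\le n$ define
> $$Q(j):=\mu^{-1}\big\langle T\big(x+\mu(g+\tfrac jnu_0)\big),u_0\big\rangle+\kappa j/n,\qquad M:=Q(n)-Q(0).$$
> 2. Draw $U$ uniformly from $(Q(0),Q(n)]$. Find by bisection the index $J$ with $Q(J-1)<U\le Q(J)$. Put $z=g+t_Ju_0$ and $y=x+\mu z$.
> 3. Draw $u_1,\dots,u_{12k}$ independently from $\mathcal N\big(\frac{t_J}{1+t_J^2}z,\frac{1}{1+t_J^2}I_d\big)$. Let $\bar q$ be the average of $q(y,u_i)$ over $0\le i\le12k$.
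> 4. Return $W:=M\,\widehat h(y)/\bar q$.

**Lemma 3.2.** *For every agent, Algorithm 3.1 uses at most $Ck$ queries in expectation, and*
$$\mathbb E[W\mid\zeta]=\mathbb E[h_n(Y)\mid\zeta],\qquad\mathbb E[\|W\|^2\mid\zeta]\le CkG^2\,\mathbb E[M^2\mid\zeta].$$

*Proof.* Put $y_j=x+\mu(g+t_ju_0)$. Then $Q(j)-Q(j-1)=q(y_j,u_0)/n>0$. So the bisection takes at most $k+2$ queries, the cost bound follows, and
$$\mathbb P(J=j\mid g,u_0)=\frac{q(y_j,u_0)}{nM}.$$
By (3.2),
$$\mathbb E[W\mid\zeta]=\frac1n\sum_{j=1}^n\mathbb E\Big[\frac{q(y_j,u_0)}{\bar q_j}\,h_n(y_j)\ \Big|\ \zeta\Big],$$
where $\bar q_j$ is generated as in step 3 with the fixed index $j$. For fixed $j$, the law in step 3 is the conditional law of $u_0$ given $y_j$. Hence $u_0,\dots,u_{12k}$ are exchangeable given $y_j$, and the ratio has conditional mean one. This proves the formula for the mean.

For the second moment, condition on $(g,u_0,J)$. Let $\omega=\omega(y,r)$, and take $e$ from (2.2). By (2.1) and (2.2),
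$$q(y,u)\ge\frac{D_y(\nu u)+D_y(-\nu u)}{2\nu^2}\ge\frac{\omega}{2\nu}\Big(|\langle e,u\rangle|-\frac1{16}\Big).$$
For $i\ge1$, the variable $\langle e,u_i\rangle$ is Gaussian with variance at least $1/2$. Whatever its mean, $|\langle e,u_i\rangle|\ge1/8$ with probability at least $6/7$. On this event $q(y,u_i)\ge\omega/(512r)$.

By Hoeffding's inequality, this happens for at least half of the $12k$ indices, except with probability $e^{-3k}\le n^{-4}$. When it does, $\omega/(r\bar q)\le2048$. In all cases, $\omega/(r\bar q)\le2B/(r\kappa)\le64n^2$. Therefore $\omega/(r\bar q)$ has conditional second moment at most $C$, and (3.2) completes the proof. □

### 3.3 The gradient estimator

An agent with many nearby jumps has a large $M$. A pilot query assigns more boundary samples to such agents.

> **Algorithm 3.2** Boundary-sampling gradient estimator
>
> 1. Draw an agent $\zeta$ and $g_0\sim\mathcal N(0,I_d)$.
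> 2. Put $P=3\langle T(x+3\mu g_0)-T(x),g_0\rangle$ and $R=1+\lfloor P/B\rfloor$.
> 3. Let $\bar W$ be the average of $R$ independent runs of Algorithm 3.1 on this agent.
> 4. Return $\widehat g(x):=\nabla_xf(x,T(x))+\bar W$.

**Theorem 3.1.** *Under Assumptions 2.1–2.3, Algorithm 3.2 uses one agent and at most $Ck$ queries in expectation. Moreover,*
$$\|\mathbb E\bar W-\mathbb E\nabla\Psi_x(Y)\|\le200\,G\kappa\,2^{-k/2},\qquad\mathbb E\|\bar W\|^2\le Ck\,\frac{G^2B\kappa}{\mu}.$$

*Proof.* We have $P\ge0$, and Lemma 2.1(1) gives $\mathbb EP\le9\kappa\mu\le9B$. So $\mathbb ER\le10$, and the cost bound follows from Lemma 3.2.

*Bias.* Given $\zeta$, the count $R$ is independent of the runs, so $\mathbb E\bar W=\mathbb Eh_n(Y)$. Lemmas 3.1 and 2.1(2) give
$$\mathbb E\|h_n(Y)-\nabla\ell(Y)\|\le\frac{182\,G\kappa}{\sqrt n},\qquad\sup_y|\mathbb E_\zeta\ell(y)-\Psi_x(y)|\le13G\kappa r.$$
By (2.4), the second discrepancy contributes at most $13G\kappa r/\mu\le G\kappa/n$ to the bias. This proves the first inequality.

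*Second moment.* Conditionally on the agent,
$$\mathbb E[\|\bar W\|^2\mid\zeta]\le\|\mathbb E[W\mid\zeta]\|^2+CkG^2\,\mathbb E[R^{-1}\mid\zeta]\,\mathbb E[M^2\mid\zeta].\tag{3.3}$$
For the first term, apply (2.4) to $\ell$ with $a=\phi(T(x))$, and use Lemma 3.1. This gives
$$\mathbb E\,\|\mathbb E[W\mid\zeta]\|^2\le CG^2\Big(\frac{\mathbb E\,\omega(Y,r)^2+\mathbb E\|T(Y)-T(x)\|^2}{\mu^2}+\frac{\mathbb E\,\omega(Y,r)^2}{r^2n}\Big).$$
Both $\omega(Y,r)$ and $\|T(Y)-T(x)\|$ are at most $2B$. By Lemma 2.1 their second moments are at most $26B\kappa r$ and $18B\kappa\mu$. Since $rn=\mu/32$, the right side is at most $CG^2B\kappa/\mu$.

For the second term, put $Z:=D_x(3\mu g_0)/\mu$. Then $Z\le P\le BR$. Two applications of (2.1) give
$$0\le\mu^2(M-\kappa)\le D_x(\mu g+2\mu u_0)+D_x(\mu g-\mu u_0).$$
The function $D_x$ is nondecreasing along rays from the origin, so each term on the right is stochastically dominated by $\mu Z$. Hence
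$$\mathbb E[M^2\mid\zeta]\le2\kappa^2+8\mu^{-2}\,\mathbb E[Z^2\mid\zeta].$$
Let $Z'$ be a conditionally independent copy of $Z$. From $Z'^2\le2Z^2+2(Z-Z')^2$ we obtain
$$\mathbb E[R^{-1}\mid\zeta]\,\mathbb E[Z^2\mid\zeta]=\mathbb E[Z'^2/R\mid\zeta]\le2B\,\mathbb E[Z\mid\zeta]+4\operatorname{Var}(Z\mid\zeta).$$
Here $\mathbb EZ\le9\kappa\mu$. The Gaussian Poincaré inequality and Lemma 2.1(3) give
$$\mathbb E\operatorname{Var}(Z\mid\zeta)\le9\,\mathbb E\|T(x+3\mu g_0)-T(x)\|^2\le CB\kappa\mu.$$
So the second term of (3.3) has mean at most $CkG^2(\kappa^2+B\kappa/\mu)$. Finally, $\kappa\le B/\mu$. □

**Remark 3.1.** Even for a single binary choice, the coupled two-point estimator of [14] has variance of order $d/\mu$. Theorem 3.1 replaces the factor $d$ by a logarithm of the accuracy.

### 3.4 Convergence

**Theorem 3.2.** *In the first- and second-order cases, put*
$$\Sigma^2:=\epsilon^2+\sigma_x^2+G^2\kappa^2+\frac{G^2B\kappa\sqrt{d_\epsilon}}{\delta}.$$
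*The following bounds on the expected number of queries hold, with logarithmic factors that do not depend on $d$.*

1. *At any point, $\nabla F$ can be estimated with root-mean-square error at most $\epsilon/2$ using $\tilde{\mathcal O}(\Sigma^2/\epsilon^2)$ queries.*
2. *A point with $\mathbb E\|\nabla F(\hat x)\|\le\epsilon$ can be found using $\tilde{\mathcal O}\big(\frac{\Sigma^2}{\epsilon^2}(1+\frac{\Delta}{\delta\epsilon})+\frac{L\Delta}{\epsilon^2}\big)$ queries.*
3. *If $F$ is $\alpha$-strongly convex, such a point can be found using $\tilde{\mathcal O}\big(\frac L\alpha\frac{\Sigma^2}{\epsilon^2}\big)$ queries.*

*Proof.* Take $\mu=\min\{B/\kappa,\ c_0\delta/\sqrt{d_\epsilon}\}$. Let $k\ge1$ be the least integer with
$$2^k\ge\max\{B/(\kappa\mu),\ (10^4G\kappa/\epsilon)^2\}.$$
Then $k=\mathcal O\big(\log(2+\frac{G\kappa}{\epsilon}+\frac{GB}{\delta\epsilon})\big)$. By (2.3), Lemma 2.2 and Theorem 3.1, the estimator has bias at most $\epsilon/25$ and variance at most $S^2:=Ck\Sigma^2$. Averaging $\lceil8S^2/\epsilon^2\rceil$ calls proves part 1. Lemma 2.3 proves part 2.

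For part 3, run gradient descent with step $1/L$ and the estimates from part 1. Put $\Delta_t=\mathbb EF(x_t)-\inf F$ and $\varrho=1-\alpha/(2L)$. Smoothness and strong convexity give
$$\Delta_{t+1}\le\varrho\Delta_t-\frac{1}{4L}\mathbb E\|\nabla F(x_t)\|^2+\frac{\epsilon^2}{8L}.$$
Return $x_t$, for $1\le t\le K$, with probability proportional to $\varrho^{-t}$. Telescoping gives $\mathbb E\|\nabla F(\hat x)\|^2\le4L\Delta\varrho^K+\epsilon^2/2$. So $K=\tilde{\mathcal O}(L/\alpha)$ suffices. □

**Corollary 3.3.** *For fixed problem constants, an $\epsilon$-stationary point can be found with $\tilde{\mathcal O}(\min\{\sqrt d\,\epsilon^{-5},\epsilon^{-6}\})$ queries in the first-order case, and with $\tilde{\mathcal O}(\min\{\sqrt d\,\epsilon^{-4},\epsilon^{-5}\})$ queries in the second-order case.*

*Proof.* Substitute $\delta\asymp\epsilon$ or $\delta\asymp\sqrt\epsilon$ in Theorem 3.2(2). □

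## 4 Zeroth-order methods with recycled agents

The factor $1/\mu$ in Theorem 3.1 is the cost of finding the rare agents who are close to switching. We now share this cost across iterations. We keep nested lists of such agents, much like the neighbor lists of molecular simulation [22]. Inequality (2.2) supplies a membership test that needs only logarithmically many queries.

In this section $\epsilon\le1/2$, and constants may depend on $B,G,\kappa,L,H,\sigma_x,\Delta$. For a sufficiently large constant $C_1$, put
$$\Lambda:=\lceil C_1\log(d/\epsilon)\rceil,\qquad\mu:=c_0\delta/\sqrt d,\qquad N:=\lceil d\Lambda^2/(\mu\epsilon^2)\rceil.$$
All points $x_t,w_t$ with $t\le K$ in Algorithm 2.1 lie within $2\Delta/\epsilon+\delta$ of $x_1$. Fix a net $\mathcal G$ of this ball with mesh $\min\{\delta,\epsilon/(100L)\}$ and $\log|\mathcal G|\le Cd\log(1/\epsilon)$. Write $\bar w$ for a point of $\mathcal G$ nearest to $w$.

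### 4.1 A pool of agents

Draw once and for all $N$ independent triples $(\zeta_i,u_i,U_i)$. Their components are independent, with $u_i\sim\mathcal N(0,I_d)$ and $U_i$ uniform on $[0,1]$. Define
$$a_i(x):=\frac{f(x,T(x+\mu u_i,\zeta_i))-f(x,T(x,\zeta_i))}{2GB}\in[-1,1],$$
$$X_i(x):=\frac{2GB}{\mu}\operatorname{sign}(a_i(x))\,\mathbf 1\{|a_i(x)|>U_i\}\,u_i.$$
This is a randomly rounded coupled two-point estimator, so $\mathbb EX_i(x)=\mathbb E\nabla\Psi_x(x+\mu g)$. By Lemma 2.1(3), it is nonzero with probability at most $\pi:=3\kappa\mu/B$.

Let $r_l:=5\cdot2^l\delta\sqrt\Lambda$, and let $l_*\ge0$ be the least index with $r_{l_*}\ge1$. Agent $i$ *passes the level-$l$ test at $y$* if at least one of $\Lambda$ fresh Gaussian vectors $g$ satisfies
$$\langle T(y+r_lg,\zeta_i)-T(y,\zeta_i),g\rangle>BU_i.\tag{4.1}$$
Let $p_i(y,l)$ be the probability of passing, given the pool. The left side of (4.1) is nonnegative, so Lemma 2.1(1) gives $\mathbb Ep_i(y,l)\le\pi_l:=\Lambda\kappa r_l/B$.

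**Lemma 4.1.** *With probability at least $23/24$, we have $\max_i\|u_i\|^2\le d\Lambda$, and for all $x\in\mathcal G$ and $l\le l_*$,*
$$\Big\|\frac1N\sum_iX_i(x)-\mathbb EX_1(x)\Big\|\le\frac{\epsilon}{100},\qquad\#\{i:X_i(x)\ne0\}\le2N\pi,\qquad\sum_ip_i(x,l)\le2N\pi_l.$$

*Proof.* The bound on the $u_i$ fails with probability at most $Ne^{-c\Lambda}$. Both $N\pi$ and $N\pi_l$ are at least $cd\Lambda$. By Chernoff's inequality, the last two bounds fail with probability at most $2e^{-cd\Lambda}$ for each $(x,l)$.

For the first displayed bound, fix $x$ and a unit vector $v$, and put $Z_i=\mu\langle X_i(x),v\rangle/(2GB)$. Split according to whether $|\langle u_i,v\rangle|\le\sqrt\Lambda$, and use Cauchy–Schwarz on the complement. For integers $j\ge2$ and large $C_1$,
$$\mathbb E|Z_i|^j\le\pi\Lambda^{j/2}+j!\,e^{-\Lambda/4}\le2\,j!\,\pi\Lambda^{j/2}.$$
By Bernstein's inequality, the average of the $Z_i$ deviates from its mean by more than $\epsilon\mu/(400GB)$ with probability at most
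$$2\exp(-cN\mu\epsilon^2/\Lambda)\le2e^{-cd\Lambda}.$$
A union bound over $\mathcal G$, the levels, and a $\frac12$-net of at most $5^d$ directions completes the proof when $C_1$ is large. □

### 4.2 Convergence

> **Algorithm 4.1** Recycled estimator for Algorithm 2.1
>
> Set $\mathcal A_{l_*+1}=\{1,\dots,N\}$.
>
> *Rebuilding.* At the start of iteration $t$ (for $t=1$, before computing $m_1$), go through $l=l_*,\dots,0$. If $2^l\lfloor\delta/\eta\rfloor$ divides $t-1$, replace $\mathcal A_l$ by the members of $\mathcal A_{l+1}$ that pass the level-$l$ test at $\bar x_t$.
>
> *A call at $w$.* Draw a fresh agent $\zeta$ and an index $i$ uniformly from $\mathcal A_0$. Return
> $$\widehat g(w):=\nabla_xf(\bar w,T(\bar w,\zeta))+\frac{|\mathcal A_0|}{N}X_i(\bar w),$$
> where the second term is zero if $\mathcal A_0$ is empty.

**Theorem 4.1.** *Run Algorithm 2.1 with Algorithm 4.1 and the parameters of Lemma 2.3, for a suitable $S^2=\tilde{\mathcal O}(d^{3/2})$. With probability at least $2/3$, it returns a point with $\|\nabla F(\hat x)\|\le4\epsilon$ after $\tilde{\mathcal O}(d^{3/2}\delta^{-1}\epsilon^{-3})$ queries. This is $\tilde{\mathcal O}(d^{3/2}\epsilon^{-4})$ in the first-order case and $\tilde{\mathcal O}(d^{3/2}\epsilon^{-3.5})$ in the second-order case.*

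*Proof.* Condition on a pool satisfying Lemma 4.1. Say that a rebuild of level $l$ at $y$ *fails* if it rejects a tested agent with $\omega(y,r_l)>BU_i$, or if it produces $|\mathcal A_l|>4N\pi_l$.

*Failures are rare.* By (2.1) and (2.2), the left side of (4.1) is at least $\omega(y,r_l)$ whenever $\langle e,g\rangle\ge2$. This event has probability greater than $1/50$. So a test wrongly rejects with probability at most $e^{-\Lambda/50}$. By Lemma 4.1 and Chernoff's inequality, a list is too large with probability at most $e^{-cd\Lambda}$. These bounds hold given the past, because the probes are fresh and $y\in\mathcal G$. The numbers of tests and rebuilds are polynomial in $d\Lambda/\epsilon$. For large $C_1$, no rebuild fails with probability at least $23/24$.

*The estimator before a failure.* Consider a call at $w$ and an agent with $X_i(\bar w)\ne0$. Then
$$\|T(\bar w+\mu u_i,\zeta_i)-T(\bar w,\zeta_i)\|>2BU_i.$$
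Let $y$ be the point of the latest rebuild of level $l$. The iterate has moved at most $2^l\delta$ since then. So both $\bar w$ and $\bar w+\mu u_i$ lie within $2^l\delta+3\delta+\delta\sqrt\Lambda\le r_l$ of $y$, and therefore $\omega(y,r_l)>BU_i$. Every rebuild of level $l+1$ is followed at once by a rebuild of level $l$. Downward induction on $l$ thus gives $i\in\mathcal A_0$.

It follows that the second term of $\widehat g(w)$ has conditional mean $N^{-1}\sum_iX_i(\bar w)$. By (2.3), Lemmas 2.2 and 4.1, and the choice of mesh, the bias is at most $\epsilon/50+\epsilon/100+\epsilon/100=\epsilon/25$. The conditional variance is at most
$$\sigma_x^2+\frac{|\mathcal A_0|}{N^2}\sum_i\|X_i(\bar w)\|^2\le\sigma_x^2+8\pi_0\pi\Big(\frac{2GB}{\mu}\Big)^2d\Lambda=\tilde{\mathcal O}\Big(\frac{d\delta}{\mu}\Big)=\tilde{\mathcal O}(d^{3/2}).$$
Let $S^2$ be the larger of this bound and $\epsilon^2$.

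*Accuracy.* For the analysis, modify the process so that it uses exact gradients after the first failure. Lemma 2.3 applies to the modified process. By Markov's inequality, its output has gradient norm at most $4\epsilon$ with probability at least $3/4$. Accounting for bad pools and failed rebuilds leaves probability at least $2/3$.

*Cost.* There are $\tilde{\mathcal O}(d^{3/2}\delta^{-1}\epsilon^{-3})$ calls, each using at most three queries. In the absence of failures, a rebuild of level $l$ costs at most $(\Lambda+1)|\mathcal A_{l+1}|=\tilde{\mathcal O}(N2^l\delta)$ queries. This includes $l=l_*$, because $r_{l_*}\ge1$. Level $l$ is rebuilt $\mathcal O(1+1/(2^l\delta\epsilon))$ times, and $2^l\delta=\mathcal O(1)$. Summing over the $\mathcal O(\log(1/\epsilon))$ levels gives $\tilde{\mathcal O}(N/\epsilon)=\tilde{\mathcal O}(d^{3/2}\delta^{-1}\epsilon^{-3})$. □

## 5 Lower bounds

### 5.1 Optimality of boundary sampling and the value of coupling

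**Theorem 5.1.** *There is an absolute constant $c>0$ such that the following holds in both cases. Suppose that*
$$\epsilon\le cG\kappa,\qquad\kappa\delta\le cB\sqrt{d_\epsilon},\qquad\epsilon\le L\delta.\tag{5.1}$$
*Consider an algorithm that, on every instance with these constants, estimates $\nabla F(0)$ with expected error at most $\epsilon$, or one that returns $\hat x$ with $\mathbb E\|\nabla F(\hat x)\|\le\epsilon$.*

1. *In the worst case it draws at least $c\,G^2B\kappa\sqrt{d_\epsilon}/(\delta\epsilon^2)$ agents in expectation, even if it is given the whole response function of every agent it draws.*
2. *If it queries each agent only once, then in the worst case it makes at least $c\,G^2B^2d_\epsilon/(\delta^2\epsilon^2)$ queries in expectation.*

*The hard instances have binary choices, $\sigma_x=0$, and an objective that is $0.45L$-strongly convex.*

*Proof.* Rescaling $T$ and $f$, we may assume $B=G=1$. Take $f(x,\xi)=\frac16\|\xi\|^2+\frac\alpha2\|x\|^2$ with $\alpha=L/2$.

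*The instances.* Fix a smooth function $w$ supported in $[-1,1]$ with $w'(0)=1$. Let $C_w\ge1$ bound $w$ and its first three derivatives. Put
$$d_0=\min\Big\{d,\Big\lfloor\Big(\frac{\kappa}{1200C_w\epsilon}\Big)^2\Big\rfloor\Big\},\qquad\rho=1000C_w\delta,\qquad\mu_0=\frac{\rho}{\sqrt{d_0}}.$$
By (5.1), $d_0\asymp d_\epsilon$ and $\mu_0\le1/\kappa$. We regard $\mathbb R^{d_0}$ as a subspace of $\mathbb R^d$.

The hidden parameter is $\theta\in\{\pm d_0^{-1/2}\}^{d_0}$. For $s$ uniform on $\{\pm1\}^{d_0}$,
$$\mathbb E[s\sin\langle\theta,s\rangle]=c_*\theta,\qquad c_*=\sqrt{d_0}\,\sin(d_0^{-1/2})\cos^{d_0-1}(d_0^{-1/2})\ge\tfrac25.$$
Set $A=240\epsilon\sqrt{d_0}/(c_*\kappa)$, so that $AC_w\le1/2$. An agent is a pair $(s,\tau)$, where $s$ is uniform and $\tau$ has conditional density
$$\frac\kappa4\Big(1+A\sin\langle\theta,s\rangle\,w'(\tau/\mu_0)\Big)\qquad\text{on }[-2/\kappa,2/\kappa].$$
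The agent either takes the unit vector $a=s/\sqrt{d_0}$ at cost $\tau$, or takes nothing. Thus $T(y)=a\,\mathbf 1\{\langle a,y\rangle>\tau\}$. The density is at most $\kappa$, so Assumptions 2.1–2.3 hold.

Let $\Pi$ be the distribution function of the uniform law on $[-2/\kappa,2/\kappa]$. Then
$$\mathbb P(\tau<t\mid s)=\Pi(t)+\tfrac14\kappa A\mu_0\sin\langle\theta,s\rangle\,w(t/\mu_0).\tag{5.2}$$
Since $\Pi(t)+\Pi(-t)=1$ and $s$ is symmetric, we obtain $\Psi_x(y)=\frac\alpha2\|x\|^2+\frac1{12}+\psi_\theta(y)$, where
$$\psi_\theta(y)=\frac{10\epsilon\rho}{c_*}\,\mathbb E\big[\sin\langle\theta,s\rangle\,w(\langle s,y\rangle/\rho)\big],\qquad\nabla\psi_\theta(0)=10\epsilon\,\theta.$$
For unit vectors $v$ and $j\le3$ we have $\mathbb E|\langle s,v\rangle|^j\le2$. Hence $\|\nabla^j\psi_\theta\|\le50C_w\epsilon\rho^{1-j}$, and in particular
$$\|\nabla^2\psi_\theta\|\le\frac{\epsilon}{20\delta}\le\frac{\alpha}{10},\qquad\|\nabla^3\psi_\theta\|\le\frac{\epsilon}{\delta^2}.$$
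This verifies the smoothness assumptions and the strong convexity.

*Reduction to testing.* An estimate of $\nabla F(0)$ with expected error at most $\epsilon$ yields $\hat\theta$ with $\mathbb E\|\hat\theta-\theta\|\le1/10$. For stationary points, note that
$$\|\nabla F(x)\|\ge\|\alpha x+10\epsilon\theta\|-\frac{\alpha\|x\|}{10}\ge0.9\,\|\alpha x+10\epsilon\theta\|-\epsilon.$$
So $\hat\theta=-\alpha\hat x/(10\epsilon)$ satisfies $\mathbb E\|\hat\theta-\theta\|\le2/9$.

The fraction of wrong signs in $\hat\theta$ is at most $\min\{1,\|\hat\theta-\theta\|^2\}\le\|\hat\theta-\theta\|$. In both problems its mean is therefore below $1/4$. By Assouad's argument [20], some $\theta,\theta'$ differing in one coordinate induce transcript laws at total variation distance at least $1/2$. By Pinsker's inequality, their Kullback–Leibler divergence is at least $1/2$. By the chain rule, this divergence is at most the expected number of observations times the largest divergence of one observation.

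*Information per observation.* We have $|\sin\langle\theta,s\rangle-\sin\langle\theta',s\rangle|\le2/\sqrt{d_0}$. The two densities of $\tau$ are at least $\kappa/8$, and they differ only on $[-\mu_0,\mu_0]$. Bounding by the $\chi^2$-divergence, one fully disclosed agent contributes at most
$$C\kappa\mu_0A^2/d_0\le C\mu_0\epsilon^2/\kappa.$$
This proves part 1.

A single response at $y$ is a function of $s$ and a Bernoulli variable with parameter (5.2) at $t=\langle a,y\rangle$. The parameters under $\theta$ and $\theta'$ differ only when $|t|\le\mu_0$. In that range they lie in $[1/8,7/8]$ and differ by at most $C\mu_0\epsilon$. So one response contributes at most $C\mu_0^2\epsilon^2$, which proves part 2. □

**Corollary 5.2.** *For fixed problem constants, all sufficiently small $\epsilon$ and every $d$, the minimax number of queries needed to estimate a gradient to accuracy $\epsilon$ is*
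$$\tilde\Theta\big(\min\{\sqrt d,\epsilon^{-1}\}\,\epsilon^{-3}\big)\qquad\text{and}\qquad\tilde\Theta\big(\min\{\sqrt d,\epsilon^{-1}\}\,\epsilon^{-2.5}\big)$$
*in the first- and second-order cases, respectively. The same rates hold for finding an $\epsilon$-stationary point of a $0.45L$-strongly convex objective.*

*Proof.* Condition (5.1) holds for small $\epsilon$, uniformly in $d$. The initial gap of the hard instances at $x_1=0$ is $\mathcal O(\epsilon^2/L)$. Combine Theorem 5.1(1) with parts 1 and 3 of Theorem 3.2. □

For example, take the first-order case with $d\ge\epsilon^{-2}$. A gradient then costs $\tilde\Theta(\epsilon^{-4})$ queries with coupling and $\Omega(\epsilon^{-6})$ without it.

### 5.2 The need for observed best responses

**Proposition 5.3.** *There are instances satisfying Assumptions 2.1–2.5 with absolute constants on which every algorithm that observes at most $d/2$ loss values, and no responses, has worst-case error $\mathbb E\|\nabla F(\hat x)\|\ge0.09$. The same holds for algorithms that observe responses, if the requirement $T\in\partial V$ is dropped.*

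*Proof.* Let $\varsigma(t)=1/(1+e^{-t})$, let $\theta$ be uniform on the unit sphere, and put $f(x,\xi)=\|\xi\|^2+\frac12\|x\|^2$. For the first claim take $T(x)=\sqrt{\varsigma(\langle\theta,x\rangle)}\,\theta$, which is the gradient of a convex function. For the second take $T(x)=\sqrt{\varsigma(\langle\theta,x\rangle)}\,e_1$. Both maps satisfy $\|T\|\le1$ and $|\operatorname{div}T|\le1$, and both give
$$F(x)=\varsigma(\langle\theta,x\rangle)+\tfrac12\|x\|^2.$$
This function is $0.9$-strongly convex, with minimizer $-t_*\theta$ for a constant $t_*\ge1/5$.

In either setting a query reveals only $\langle\theta,x\rangle$. Let $\theta_\perp$ be the component of $\theta$ orthogonal to all queries. By rotation invariance, $\theta_\perp$ is symmetric given the transcript, and $\mathbb E\|\theta_\perp\|\ge\mathbb E\|\theta_\perp\|^2\ge1/2$. Hence
$$\mathbb E\|\nabla F(\hat x)\|\ge0.9\,\mathbb E\|\hat x+t_*\theta\|\ge0.9\,t_*\,\mathbb E\|\theta_\perp\|\ge0.09.\qquad\square$$

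## 6 Conclusions

For best-responding agents, coupled sampling does not need continuity of individual responses. A bound on the divergence of the mean response is enough. Under this bound, recycling agents attains the accuracy exponents previously associated with Lipschitz sample paths. Boundary sampling gives complexities independent of the dimension, and it estimates gradients at the minimax rate up to logarithms.

Two questions remain open. The first is the exact complexity of finding stationary points of general nonconvex objectives in this model. In high dimension and under first-order smoothness, our results place it between $\Omega(\epsilon^{-4})$ and $\tilde{\mathcal O}(\epsilon^{-6})$. The second is whether the methods extend to rewards that are nonlinear in the decision, such as the threshold reward in the strategic classification experiment of [14].
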